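# A Short Proof of the Expected Regret Bound for Multi-Sampling Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-sampling multi-armed bandit, the chosen arm is pulled a random number of times per round, and each pull returns a reward r and a cost c with 0 ≤ r ≤ c and 0 < c ≤ 1. Wu et al. (2019) bound the expected regret of their algorithm Exp3.P.MS against a nonoblivious adversary by 17.33√(nK ln K), for K ≥ 2 arms and n ≥ 100 rounds. This paper gives a short, self-contained proof for the same algorithm and parameters, using one lemma about a single round. The constant becomes 14, and the condition n ≥ 100 is not needed.

## 1. Introduction

The multi-sampling multi-armed bandit (MSMAB) was introduced by Wu et al. (2019) to decide when a reinforcement learning episode should be interrupted. Their algorithm, Exp3.P.MS, extends Exp3.P (Auer et al., 2002). It keeps pulling the selected arm until a coin tells it to stop or the accumulated cost reaches a cap. Their main theorem bounds the expected regret against an adversary that reacts to the past. For such an adversary, comparing with each fixed arm in expectation is not enough (Dani & Hayes, 2006).

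The usual analysis of Exp3.P proves a high-probability bound and then integrates it (Bubeck & Cesa-Bianchi, 2012, Section 3.2). Three features of MSMAB obstruct this analysis. The reward of a round can be of order ln n, so the exponents in the weight update need not be small. The cap biases the reward estimates. Finally, the benchmark depends on the random costs that the learner actually pays. Truncation extends Exp3.P to sub-Gaussian rewards, but with extra logarithmic factors (Xu & Klabjan, 2020).

We treat the three features together. One identity for the stopping coin gives the mean cost of a round, an exponential moment of that cost, and the probability that the cap ends the round. A second-order bound on exponential moments follows. We apply it once to the estimation errors and once to the weights, and Jensen's inequality finishes the proof.

The ingredients have classical origins. The weight potential is that of Auer et al. (2002), and the use of the bonus to create a supermartingale follows Bubeck & Cesa-Bianchi (2012, Lemma 3.1). Bounding a maximum by a log-sum-exp is standard. The cost of a round is the total hazard of its stopping coin, and such hazards are known to be no more variable than a unit exponential (Pemantle, 1996). The convexity step we use for it is in the style of Garsia (1973). Our contribution is to combine these into a short argument, and we prove every step rather than quote any of these results.

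## 2. Problem Setup and Main Result

### 2.1. Problem Formulation

There are K ≥ 2 arms and n ≥ 1 rounds. At the start of round t, an adversary who knows the whole past assigns to each arm i a distribution $D_{i,t}$ of pairs (r, c), with 0 ≤ r ≤ c and 0 < c ≤ 1. This is the normalization of Wu et al. (2019). Let $\mu_{i,t}\in[0,1]$ be the mean reward under $D_{i,t}$ divided by the mean cost.

The learner then selects an arm $I_t$, whose pulls in this round are independent samples from $D_{I_t,t}$. Let $R_t$ and $C_t$ be the total reward and total cost of the round. The regret is

$$
\mathrm{Reg}(n)=\max_i G_{i,n}-\sum_{t=1}^n R_t,\qquad G_{i,t}=\sum_{s=1}^t\mu_{i,s}C_s .
$$

**Algorithm 1** Exp3.P.MS (Wu et al., 2019)

Parameters: η > 0 and β, γ ∈ [0, 1]. Set $B=2\ln(n+1)$ and $q_{i,0}=0$. For t = 1, …, n:

1. Draw $I_t$ with probabilities
$$p_{i,t}=(1-\gamma)w_{i,t}+\frac{\gamma}{K},\qquad w_{i,t}=\frac{e^{\eta q_{i,t-1}}}{\sum_k e^{\eta q_{k,t-1}}}.$$
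2. Pull arm $I_t$ repeatedly. After each pull, toss a coin that says "stop" with probability equal to the cost of that pull. End the round when the coin says "stop" or the total cost is at least B.
3. For every arm i, set $q_{i,t}=q_{i,t-1}+\tilde R_{i,t}$, where
$$\tilde R_{i,t}=Y_{i,t}+\frac{3\beta}{p_{i,t}},\qquad Y_{i,t}=\frac{R_t\mathbb 1_{I_t=i}}{p_{i,t}}.$$

We write $\mathbb E_t$ for expectation conditional on everything that precedes the draw of $I_t$, including the distributions $D_{i,t}$. Note that $0\le R_t\le C_t\le B+1$.

### 2.2. Expected Regret Bound

The following lemma contains all we need about the sampling loop. Part (a) is the counterpart, for the capped loop, of equations (2) and (3) of Wu et al. (2019).

**Lemma 1 (One round)** *In every round t of Algorithm 1, the following hold.*

*(a) For each arm i,*
$$\mathbb E_t[R_t\mid I_t=i]=\mu_{i,t}\,\mathbb E_t[C_t\mid I_t=i],\qquad 1-(n+1)^{-2}\le\mathbb E_t[C_t\mid I_t=i]\le1 .$$

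*(b) If $|X|\le aC_t$, where $a\in[0,1/2]$ is determined by the past and $I_t$, then*
$$\mathbb E_t\,e^{X}\le\exp\big(\mathbb E_tX+4\,\mathbb E_ta^2\big).$$

**Theorem 1 (Expected regret of Exp3.P.MS)** *In the model of Section 2.1, run Algorithm 1 with*

$$
\beta=\sqrt{\frac{\ln K}{nK}},\qquad \eta=\frac14\sqrt{\frac{\ln K}{nK}},\qquad \gamma=\sqrt{\frac{K\ln K}{n}},
$$

*where γ ≤ 1, as the algorithm requires. Then*

$$
\mathbb E[\mathrm{Reg}(n)]\le14\sqrt{nK\ln K}.
$$

This implies Theorem 1 of Wu et al. (2019). If γ > 1, the bound holds however the arms are drawn, since Lemma 1(a) gives $\mathbb E[\mathrm{Reg}(n)]\le\mathbb E\sum_tC_t\le n<\sqrt{nK\ln K}$.

## 3. Proofs

### 3.1. Proof of Lemma 1

Condition on the past and on $I_t=i$, and drop the index t. Let $(r_j,c_j)$, j ≥ 1, be the i.i.d. samples, let $s_j=c_1+\dots+c_j$, and let J be the number of pulls, so that $C=s_J$.

The event {J ≥ j} depends only on the first j − 1 pulls and coins. Summing over j therefore gives Wald's identities $\mathbb ER=\mathbb EJ\,\mathbb Er_1$ and $\mathbb EC=\mathbb EJ\,\mathbb Ec_1$. Since C is bounded and $\mathbb Ec_1>0$, we get $\mathbb EJ<\infty$ and $\mathbb ER=\mu_i\,\mathbb EC$.

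Let A be the event that the last coin says "stop". Outside A we have C ≥ B. Given everything before it, the j-th coin says "stop" with probability $c_j$. Summing over j, for λ ≥ 0,

$$
\mathbb E\big[e^{\lambda C}\mathbb 1_A\big]=\mathbb E\sum_{j=1}^{J}c_je^{\lambda s_j}. \tag{1}
$$

By convexity, $e^{\lambda s_j}-e^{\lambda s_{j-1}}\le\lambda c_je^{\lambda s_j}$. Telescoping and using (1),

$$
\mathbb E\,e^{\lambda C}-1\le\lambda\,\mathbb E\big[e^{\lambda C}\mathbb 1_A\big]. \tag{2}
$$

All these expectations are finite, because C is bounded. We use three values of λ.

- With λ = 0, (1) gives $\mathbb EC=\mathbb P(A)$.
- With λ = 1, (2) gives $\mathbb E[e^C\mathbb 1_{A^c}]\le1$, so $\mathbb P(A^c)\le e^{-B}=(n+1)^{-2}$. This completes (a).
- With λ = 1/2, (2) gives $\mathbb E\,e^{C/2}\le2$.

For (b), the number a is constant under our conditioning, and 2a ≤ 1. Hence

$$
e^X-1-X\le\sum_{k\ge2}\frac{(2a)^k(C/2)^k}{k!}\le4a^2\big(e^{C/2}-1\big),
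$$

and so $\mathbb Ee^X\le1+\mathbb EX+4a^2$. Average over $I_t$ and use $1+x\le e^x$. ∎

### 3.2. Proof of Theorem 1

The parameters satisfy β = 4η, γ = Kβ ≤ 1 and ln K = nβγ. Consequently,

$$
p_{i,t}\ge\beta,\qquad \frac{\eta}{p_{i,t}}\le\frac14,\qquad 5\eta\le\gamma,\qquad \beta\ge\frac{\ln2}{n}\ge(n+1)^{-2}.
$$

Lemma 1(a) and $\mathbb E_tY_{i,t}=\mathbb E_t[R_t\mid I_t=i]$ now give

$$
\mathbb E_tC_t\le1,\qquad \mu_{i,t}-\beta\le\mathbb E_tY_{i,t}\le1. \tag{3}
$$

Define

$$
U_t=\sum_ie^{\eta(G_{i,t}-q_{i,t})},\qquad W_t=\sum_ie^{\eta q_{i,t}},\qquad G=\max_iG_{i,n}.
$$

Then $U_0=W_0=K$. Keeping only a maximizing arm in each sum,

$$
\eta G\le\ln U_n+\ln W_n. \tag{4}
$$

We bound the two terms in turn, omitting the index t within a round.

**The estimation errors.** Let $X=\eta(\mu_iC-Y_i)$. Since X is a difference of two nonnegative terms, $|X|\le aC$, where $a=\eta/p_i$ if I = i and a = η otherwise. Thus $4\,\mathbb E_ta^2\le8\eta^2/p_i=2\eta\beta/p_i$. By (3), $\mathbb E_tX\le\eta\beta\le\eta\beta/p_i$.

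Lemma 1(b) gives $\mathbb E_te^X\le e^{3\eta\beta/p_i}$, which is exactly the factor that the bonus cancels:

$$
\mathbb E_t\,e^{\eta(\mu_iC-\tilde R_i)}\le1 .
$$

Hence $\mathbb E_tU_t\le U_{t-1}$, and by Jensen's inequality,

$$
\mathbb E\ln U_n\le\ln K. \tag{5}
$$

**The weights.** Apply Lemma 1(b) to $X=\eta Y_i$ with $a=\eta\mathbb 1_{I=i}/p_i$, for which $4\,\mathbb E_ta^2=\eta\beta/p_i$. Including the bonus, we obtain

$$
\mathbb E_t\,e^{\eta\tilde R_i}\le e^{x_i},\qquad x_i=\eta\Big(\mathbb E_tY_i+\frac{4\beta}{p_i}\Big).
$$

By (3), $0\le x_i\le5\eta\le\gamma$. Since $(1-x)e^x\le1$, it follows that $(1-\gamma)(e^{x_i}-1)\le x_i$. Also $(1-\gamma)w_i\le p_i$. Using $W_t/W_{t-1}=\sum_iw_ie^{\eta\tilde R_i}$ and ln z ≤ z − 1,

$$
(1-\gamma)^2\,\mathbb E_t\ln\frac{W_t}{W_{t-1}}
\le(1-\gamma)^2\sum_iw_i(e^{x_i}-1)
\le\sum_ip_ix_i
=\eta\,(\mathbb E_tR_t+4\gamma).
$$

The last equality holds because $\sum_ip_iY_i=R_t$ and Kβ = γ. Summing over t,

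$$
(1-\gamma)^2\,\mathbb E\ln W_n\le\ln K+\eta\Big(\mathbb E\sum_tR_t+4n\gamma\Big). \tag{6}
$$

**Combining the bounds.** Take expectations in (4), multiply by $(1-\gamma)^2/\eta$, and insert (5) and (6). Since $2\ln K/\eta=8n\gamma$,

$$
(1-\gamma)^2\,\mathbb EG\le\mathbb E\sum_tR_t+12n\gamma .
$$

Finally, $(1-\gamma)^2\ge1-2\gamma$ and $0\le\mathbb EG\le\mathbb E\sum_tC_t\le n$. Therefore

$$
\mathbb E[\mathrm{Reg}(n)]\le12n\gamma+2\gamma\,\mathbb EG\le14n\gamma=14\sqrt{nK\ln K}.\qquad∎
$$

### 3.3. Comparison with Earlier Analyses

Wu et al. (2019) defer their proof to supplemental materials that were not available to us, and we know of no other proof of their theorem. We can therefore compare only with their main text and with the standard analysis of Exp3.P.

Their main text establishes unbiasedness for an uncapped loop and then imposes the cap. Identity (1) holds for the capped loop itself, so no second process is needed. The standard analysis uses a deviation bound for each arm, a union bound and an integration over confidence levels. Here these are replaced by (4) and (5). The random benchmark and the bias from the cap need no separate argument, since both are absorbed by the bonus in the step that proves (5).

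## 4. Conclusion

We have proved the expected regret bound for Exp3.P.MS in its original model and with its original parameters. The constant is 14, and the horizon is restricted only by the algorithm's own requirement γ ≤ 1. The proof rests on one identity for the stopping coin and two applications of the resulting moment bound.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Bubeck, S. and Cesa-Bianchi, N. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

Dani, V. and Hayes, T. P. How to beat the adaptive multi-armed bandit. *arXiv preprint cs/0602053*, 2006.

Garsia, A. M. On a convex function inequality for martingales. *The Annals of Probability*, 1(1):171–174, 1973.

Pemantle, R. Maximum variation of total risk. *Statistics & Probability Letters*, 28, 1996.

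Wu, F., Chen, R., Wang, S., Zhang, N., Qi, S., and Kong, D. Dynamic interruption policies for reinforcement learning game playing using multi-sampling multi-armed bandits. In *Real-world Sequential Decision Making Workshop at ICML*, 2019.

Xu, M. and Klabjan, D. Regret bounds and reinforcement learning exploration of EXP-based algorithms. *arXiv preprint arXiv:2009.09538*, 2020.
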